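\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\sR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\textbf{A Second Moment Theorem for the Local Empirical Process of Multivariate Gaussian under General Dependence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $N$ count the coordinates of a Gaussian vector, with standard marginals and an arbitrary correlation matrix, that fall in an interval of small probability. We prove that $\Var N\geq(1-o(1))\E N$, and that asymptotic equality forces $N$ to be asymptotically Poisson. The interval may lie anywhere from the center to the extreme tail, and $\E N$ may stay bounded or diverge at any rate. This yields an explicit condition on the correlations which is necessary and sufficient for Poisson approximation in quadratic mean. When the correlations stay away from $\pm1$, the known criterion for convergence of the empirical distribution is also necessary and sufficient for Poisson local statistics, and it implies exponential spacings.
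\end{abstract}

\section{Introduction}

The empirical distribution of an i.i.d.\ sample is understood on every scale. Globally it converges to the marginal law. A window of small probability contains an approximately Poisson number of points, and the rescaled gaps are approximately exponential. For correlated Gaussian variables, the global behavior has been studied under long-range dependence \cite{DT} and without stationarity \cite{AS,DR,Hou}. In particular, Hou \cite{Hou}, building on Azriel and Schwartzman \cite{AS}, proved that the empirical distribution of $X\sim\cN(0,C)$, $C_{ii}=1$, converges uniformly in probability to the marginal law exactly when
\[
\Delta(n)=\sum_{i\neq j}|C_{ij}|=o(n^2).
\]
He also suggested that under general dependence it should be enough to study pairs of variables. We show that this principle governs the local limit laws as well.

Two groups of earlier results concern these laws. For exceedances of a high level, conditions on pairs go back to Berman \cite{Berman,LLR}, and Holst and Janson \cite{HJ} gave total variation bounds. These arguments are tailored to half-lines. For a narrow window, the usual couplings of the Chen--Stein method \cite{AGG} break down, because conditioning on one coordinate moves the others by much more than the width of the window. Poisson behavior in narrow windows is the local REM conjecture of Bauke and Mertens \cite{BM}. It was proved for number partitioning and the Sherrington--Kirkpatrick model in \cite{BCMN}, and for a class of disordered systems by Bovier and Kurkova \cite{BK}; see also \cite{BGK}. These proofs compute all factorial moments. Accordingly, the general criterion in \cite{BK} makes assumptions on $k$-tuples for every $k$, including the linearly dependent ones. Our theorem needs only the variance, and it covers every position and every small window.

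As in \cite{Hou}, we use smoothing and Hermite polynomials. Let $h_k$, $k\geq0$, be the Hermite polynomials normalized in $L^2(\sR,\mu)$, where $\mu$ is the standard Gaussian measure. For a standard Gaussian pair $(U,U')$ with correlation $\rho$,
\begin{equation}\label{cov}
\E h_k(U)h_{k'}(U')=\rho^k\delta_{k,k'}.
\end{equation}
For $|\rho|<1$, the density of the pair with respect to $\mu\otimes\mu$ is given by Mehler's formula
\begin{equation}\label{mehler}
\sum_{k\geq0}\rho^kh_k(x)h_k(y)=\frac1{\sqrt{1-\rho^2}}\exp\left(\frac{2\rho xy-\rho^2(x^2+y^2)}{2(1-\rho^2)}\right).
\end{equation}

The proof has two steps. First, positive definiteness shows that a Poisson variance cannot result from a cancellation between clustering and repulsion. It forces the coordinates near the window to be almost uncorrelated, apart from antipodal pairs. Second, we resample a small part of $X$, just enough to move these coordinates across the window. Their displacements are jointly Gaussian, so small correlations become approximate independence. A resampling of this kind was used for the extremes of the Gaussian free field by Biskup and Louidor \cite{BL}, together with Liggett's theorem \cite{Liggett} on independent particle systems. When the window contains many points, we apply the fourth moment theorem \cite{NP,PT} to the resampled part.

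Section \ref{main} states the results and gives examples. Section \ref{bounds} proves the bivariate bounds and analyzes the variance. Section \ref{proofs} derives the limit laws.\\

\noindent\textbf{Notation:} The standard Gaussian density and distribution function are $\phi$ and $\Phi$, and $Z\sim\cN(0,1)$. The length of a set $A$ is $|A|$. The letter $K$ denotes a positive constant which may change from line to line, and is absolute unless a dependence is indicated. We write $a\asymp b$ if $a/K\leq b\leq Ka$. We write $O_P(a)$ for a random variable whose ratio to $a$ is bounded in probability.

\section{Main Results}\label{main}

\begin{defi}
A \textbf{standardized Gaussian vector} is a vector $X=(X_1,\dots,X_n)\sim\cN(0,C)$ with $C_{ii}=1$. The matrix $C$ may be singular. For a bounded or unbounded interval $A$ of positive length, we put
\[
N=\sum_{i=1}^n\mathbf 1(X_i\in A),\qquad p=\mu(A),\qquad \lambda=\E N=np.
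\]
\end{defi}

Thus $N/n$ is an increment of the empirical distribution $\widehat F_n(t)=\frac1n\sum_i\mathbf 1(\Phi(X_i)\leq t)$. Limits are taken along an arbitrary sequence of triples $(n,C,A)$, whose index we suppress.

\begin{thm}\label{thm1}
Consider any sequence of standardized Gaussian vectors and intervals with $p\to0$. Then
\[
\liminf\frac{\Var N}{\lambda}\geq1,
\]
and the following two conditions are equivalent.
\begin{itemize}
\item[(i)] $\Var N/\lambda\to1$.
\item[(ii)] $N$ can be coupled with a Poisson variable $\Pi$ of mean $\lambda$ so that $\E(N-\Pi)^2=o(\lambda)$.
\end{itemize}
Suppose that they hold. If $\lambda\to\infty$, then $(N-\lambda)/\sqrt\lambda$ converges in law to $\cN(0,1)$. If $\lambda\to\lambda_0\in(0,\infty)$, then the points
\[
\frac{\Phi(X_i)-\Phi(\inf A)}p,\qquad X_i\in A,
\]
converge in law to a Poisson process of intensity $\lambda_0$ on $[0,1]$.
\end{thm}

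Since the sequence is arbitrary, the theorem is uniform. For each $\epsilon>0$ there is $\delta>0$, independent of $n$, $C$ and $A$, such that $p\leq\delta$ and $\Var N\leq(1+\delta)\lambda$ give a coupling with $\E(N-\Pi)^2\leq\epsilon\lambda$.

We next express (i) through the entries of $C$. Replacing $(X,A)$ by $(-X,-A)$ if necessary, we assume from now on that $\sup A\geq-\inf A$. We set
\[
u=\inf A,\qquad \ell=\min\left\{|A|,\frac1{1+|u|}\right\},
\]
and
\[
\kappa(\rho)=
\begin{cases}
\min\{u^4\rho^2,\,u^2|\rho|\},&-1\leq\rho\leq0,\\[4pt]
\min\{u^4\rho^2,\,1\}\,\dfrac{e^{u^2\rho/(1+\rho)}}{\ell+\sqrt{1-\rho}},&0\leq\rho\leq1.
\end{cases}
\]

\begin{thm}\label{thm2}
Assume that $p\to0$ and that $u$ stays at a positive distance from $0$ and $1$. Then the conditions in Theorem \ref{thm1} hold if and only if
\begin{equation}\label{criterion}
\frac pn\left(u^2\sum_{i,j}C_{ij}+\sum_{i\neq j}\kappa(C_{ij})\right)\longrightarrow0.
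\end{equation}
\end{thm}

The excluded levels are the zeros of $h_1$ and $h_2$, where a leading term of the variance vanishes. Theorem \ref{thm1} applies at these levels too.

On the scale of individual points, Hou's condition reappears. For $t\in(0,1)$, let $\xi_{n,t}$ be the point process with points $n(\Phi(X_i)-t)$. Let $S_0,\dots,S_n$ be $n$ times the lengths of the intervals into which the points $\Phi(X_i)$ divide $[0,1]$.

\begin{cor}\label{cor1}
Let $n\to\infty$, and assume that $|C_{ij}|\leq\rho_0<1$ for all $i\neq j$, with $\rho_0$ fixed. The following conditions are equivalent.
\begin{itemize}
\item[(a)] $\Delta(n)=o(n^2)$.
\item[(b)] For every $t\in(0,1)$, $\xi_{n,t}$ converges in law to a Poisson process of intensity one on $\sR$.
\item[(c)] The convergence in (b) holds for one $t\in(0,1)$.
\end{itemize}
They imply that
\[
\sup_{x\geq0}\left|\frac1n\#\{i:S_i>x\}-e^{-x}\right|\xrightarrow{P}0.
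\]
\end{cor}

We give three applications.\\

\noindent\textbf{Stationary processes}\; If a stationary standardized Gaussian sequence has $\E X_0X_k\to0$, then $\sup_{k\neq0}|\E X_0X_k|<1$. Corollary \ref{cor1} gives Poisson local statistics and exponential spacings, however slow the decay. If $\E X_0X_k\sim k^{-D}$ with $0<D<1$, and $A$ shrinks to a point other than $0,\pm1$, then \eqref{criterion} becomes $pn^{1-D}\to0$. This is the boundary known from density estimation under long-range dependence \cite{Ho}.\\

\noindent\textbf{Random combinatorial costs}\; Take any family of $n$ distinct $m$-element sets $S$. Give the elements independent standard Gaussian weights $g_e$, and let $X_S=m^{-1/2}\sum_{e\in S}g_e$. Suppose that each element belongs to at most a fraction $\pi$ of the sets. The off-diagonal correlations lie in $[0,1-1/m]$ and sum to at most $\pi n^2$. Near a fixed level, \eqref{mehler} gives $\Var N/\lambda\leq1+O(\lambda\pi\sqrt m)$. Hence the costs are locally Poisson at every fixed level whenever $\pi\sqrt m\to0$. This includes assignments, Hamiltonian cycles and spanning trees of complete graphs, for which $\pi=O(1/m)$.\\

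\noindent\textbf{Sherrington--Kirkpatrick model}\; Index the coordinates by $\sigma\in\{-1,1\}^m$ with $\sigma_1=1$, and let $C_{\sigma\tau}=(\sigma\cdot\tau/m)^2$. Fix $\lambda$ and let $u\to\infty$. The first term of \eqref{criterion} equals $\lambda u^2/m$. If $u^2=o(m)$, Hoeffding's inequality shows that the second is $O(u^4/m^2)+o(1)$. Thus \eqref{criterion} reduces to $u=o(\sqrt m)$, the threshold found in \cite{BCMN}.

\section{Bounds for Multivariate Gaussian}\label{bounds}

Let $b_k=\E[h_k(Z)\mid Z\in A]$. By \eqref{cov},
\[
\Psi(\rho):=\frac{P(U\in A,\ U'\in A)}{p^2}=1+\sum_{k\geq1}b_k^2\rho^k,\qquad -1\leq\rho\leq1.
\]
Call $A$ \emph{narrow} if $\ell=|A|$, and \emph{wide} otherwise. We always assume that $p$ is below a small absolute constant. Then a wide interval has $u\geq1$, and so $u\ell\geq1/2$. If $u<0$, then $A$ is narrow and $|u|\leq\ell$. Since $A\supset(u,u+\ell)$, we also have $\ell\to0$ when $p\to0$. For $t\geq0$, define an enlargement of $A$ by
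\[
A^{(t)}=\begin{cases}[u-t\ell,\ u+(1+t)\ell]&\text{if $A$ is narrow},\\ [u-t\ell,\ \infty)&\text{if $A$ is wide}.\end{cases}
\]

\begin{lem}\label{lem:biv}
We have $p\asymp\ell\phi(u)$. Let $0<\epsilon\leq1$ and $-1+\epsilon\leq\rho\leq1$. With constants depending only on $\epsilon$,
\begin{equation}\label{biv}
\Psi(\rho)\asymp\frac{e^{u^2\rho/(1+\rho)}}{\ell+\sqrt{1-\rho}},\qquad
P(U,U'\in A^{(t)})\leq Ke^{Kt}p^2\Psi(\rho).
\end{equation}
If $u\geq c>0$, then $\Psi\leq K_c$ on $[-1,0]$.
\end{lem}

\begin{proof}
The variables $M=(U+U')/2$ and $D=(U-U')/2$ are independent. The density $g$ of $M$ satisfies $g(u)\asymp e^{-u^2/(1+\rho)}$ and
\[
g(u+y\ell)=g(u)\exp\left(-\frac{2u\ell y+\ell^2y^2}{1+\rho}\right),
\]
where $|u|\ell\leq1$ and $\ell\leq1$. Put
\[
\beta=P(|D|\leq\ell/4)\asymp\frac{\ell}{\ell+\sqrt{1-\rho}}.
\]
By unimodality, $P(|D|\leq x\ell)\leq(1+4x)\beta$ for $x\geq0$.

If $u+\ell/4<M<u+3\ell/4$ and $|D|\leq\ell/4$, then $U,U'\in A$. Hence $p^2\Psi(\rho)\geq\beta\ell g(u)/K$. Conversely, if $U,U'\in A^{(t)}$, then $M=u+y\ell$ with $y\geq-t$, and $|D|\leq(y+t)\ell$. Thus
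\[
P(U,U'\in A^{(t)})\leq\beta\ell g(u)\int(1+4(y+t))\,e^{-2u\ell y/(1+\rho)}\,dy\leq Ke^{Kt}\beta\ell g(u).
\]
Here the integral is over $[-t,1+t]$ in the narrow case. In the wide case it is over $[-t,\infty)$, and $2u\ell/(1+\rho)\in[1/2,2/\epsilon]$. Taking $t=0$ gives $p^2\Psi(\rho)\asymp\beta\ell g(u)$. The case $\rho=1$ gives $p\asymp\ell\phi(u)$, and \eqref{biv} follows.

Finally, let $u\geq c$. Then $\Psi(-1)=0$. For $-1<\rho\leq0$, the right side of \eqref{mehler} is nonincreasing in $x,y\geq c$. Therefore $\Psi(\rho)\leq(1-\rho^2)^{-1/2}e^{c^2\rho/(1+\rho)}\leq K_c$.
\end{proof}

We now smooth the indicator of $A$ on a scale somewhat larger than $\ell$. Fix $L\geq1$ and put
\[
s=L\ell,\qquad r=\sqrt{1-s^2},\qquad q_B(x)=P(rx+sZ\in B),\qquad q=q_A.
\]
Since $\ell\to0$, we may assume $s\leq1/2$. Note that $\E q_B(Z)=\mu(B)$.

\begin{lem}\label{lem:smooth}
For every Borel set $B\subset A$,
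\begin{equation}\label{smooth1}
\E q(Z)^2\leq\frac{Kp}L,\qquad \E\left|q_B(Z)-\frac{\mu(B)}p\,q(Z)\right|\leq\frac{Kp}L.
\end{equation}
For $\alpha>0$ and $-1+\epsilon\leq\rho\leq1$,
\begin{equation}\label{smooth2}
\E q(U)^\alpha q(U')^\alpha\leq K_{L,\alpha,\epsilon}\,p^2\Psi(\rho).
\end{equation}
In particular, $\E q(Z)^{1/2}\leq K_Lp$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:biv},
\[
\E q(Z)^2=p^2\Psi(r^2)\leq Kp^2e^{u^2/2}/s\leq Kp/L.
\]
Let $\varphi_y$ be the density of $\cN(ry,s^2)$. By the symmetry of a standard Gaussian pair, $q_B\phi=\int_B\varphi_y\,\mu(dy)$. Therefore
\[
\|q_B\phi-\mu(B)\varphi_u\|_{L^1(\sR)}\leq\int_A\frac{y-u}s\,\mu(dy)\leq\frac{2p\ell}s.
\]
For wide $A$, the last step uses that $Z-u$, given $Z\in A$, is stochastically smaller than an exponential variable of mean $1/u\leq2\ell$. Applying this bound to $B$ and to $A$ completes the proof of \eqref{smooth1}.

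Let $t\geq t_0=\lceil4L^2\rceil$ and $x\notin A^{(t)}$. We have $r\geq1/2$, $ru\leq u+\ell$ and $(1-r)(u+\ell)\leq L^2\ell$. It follows that $rx$ is at distance at least $t\ell/4$ from $A$, so $q(x)\leq e^{-t^2/(32L^2)}$. Consequently,
\[
\E q(U)^\alpha q(U')^\alpha\leq P(U,U'\in A^{(t_0)})+\sum_{t\geq t_0}e^{-\alpha t^2/(32L^2)}P(U,U'\in A^{(t+1)}).
\]
Now \eqref{biv} gives \eqref{smooth2}. The last assertion is the case $\rho=1$, $\alpha=1/4$.
\end{proof}

For a function $f$ on $[-1,1]$, write $\av f=\frac pn\sum_{i\neq j}f(C_{ij})$. Then
\begin{equation}\label{var}
\frac{\Var N}\lambda=1-p+\av{\Psi-1}.
\end{equation}
By Schur's product theorem, the matrix $(C_{ij}^k)$ is positive semidefinite. Hence
\begin{equation}\label{schur}
\av{\rho^k}\geq-p\qquad(k\geq1).
\end{equation}
The summands in $\av{\Psi-1}$ have both signs. The next lemma extracts a bound on a nonnegative sum.

\begin{lem}\label{lem:pair}
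If $p\to0$ and $\limsup\Var N/\lambda\leq1$, then $\av{\rho^4(1+\Psi)}\to0$.
\end{lem}

\begin{proof}
By \eqref{var}, $\limsup\av{\Psi-1}\leq0$. Passing to subsequences, it suffices to consider two cases.

\emph{Case 1: $u\to\infty$.} The exponential bound on $Z-u$ used above gives $b_k\sim u^k/\sqrt{k!}$ for each $k$. Put $R(\rho)=\Psi(\rho)-1-b_1^2\rho$. We claim that eventually
\begin{equation}\label{R}
R(\rho)\asymp
\begin{cases}
u^2|\rho|,&b_1^2\rho\leq-2,\\
u^4\rho^2,&|b_1^2\rho|\leq2,\\
\Psi(\rho),&b_1^2\rho\geq2.
\end{cases}
\end{equation}
The first line holds because $0\leq\Psi\leq K$ on $[-1,0]$. For the second, the power series $\Psi(z/b_1^2)$ has nonnegative coefficients converging to those of $e^z$, and is bounded at $z=3$ by \eqref{biv}. Thus $R(z/b_1^2)/z^2$ converges uniformly on $[-2,2]$ to the positive function $(e^z-1-z)/z^2$. In the third range,
\[
1+b_1^2\rho\leq b_1^4\rho^2\leq3b_2^2\rho^2\leq3R(\rho),
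\]
so $R\leq\Psi\leq4R$.

In all three ranges, $\rho^4(1+\Psi)\leq KR$. By \eqref{schur},
\[
0\leq\av R\leq\av{\Psi-1}+pb_1^2.
\]
Since $p\leq e^{-u^2/2}$, we have $pb_1^2\to0$. This settles the first case.

\emph{Case 2: $u\to u_0\in[0,\infty)$.} Constants may now depend on $u_0$. The interval shrinks to $u_0$, so $b_k\to h_k(u_0)$. By \eqref{mehler},
\[
\Psi(\rho)\longrightarrow\frac{e^{u_0^2\rho/(1+\rho)}}{\sqrt{1-\rho^2}}\qquad(|\rho|<1).
\]
Define
\[
G(\rho)=\sum_{k\geq4}b_k^2\rho^{k-4},\qquad G_\infty(\rho)=\sum_{k\geq4}h_k(u_0)^2\rho^{k-4}.
\]
Then $G\to G_\infty$ locally uniformly on $(-1,1)$. Both functions increase on $[0,1)$, and $G_\infty(1-)=\infty$. Considering $|\rho|\leq1/2$ and $|\rho|>1/2$ separately, and using $\Psi\geq0$, we get
\begin{equation}\label{G}
-K\leq G\leq K(1+\Psi),\qquad \Psi\leq K+|G|\qquad\text{on }[-1,1].
\end{equation}
Applying \eqref{schur} for $k=1,3$ and using $\rho^2\geq\rho^4$, we obtain
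\begin{equation}\label{Gsum}
\limsup\left(b_2^2\av{\rho^4}+\av{\rho^4G}\right)\leq0.
\end{equation}

Suppose that $\av{\rho^4}$ is bounded away from zero along a subsequence. Let $\nu$ be the probability measure proportional to $\sum_{i\neq j}C_{ij}^4\delta_{C_{ij}}$. Along a further subsequence, $\nu$ converges weakly to a probability measure $\nu_\infty$ on $[-1,1]$. By \eqref{schur}, every moment of $\nu_\infty$ is nonnegative. By \eqref{Gsum},
\[
\limsup\left(b_2^2+\int G\,d\nu\right)\leq0.
\]
For $0<a<1$ we have $\liminf\int G\,d\nu\geq G_\infty(a)\nu_\infty(\{1\})-K$. Hence $\nu_\infty(\{1\})=0$. The odd moments of $\nu_\infty$ tend to $\nu_\infty(\{1\})-\nu_\infty(\{-1\})$, so $\nu_\infty(\{-1\})=0$ as well. Fatou's lemma now gives
\[
h_2(u_0)^2+\int G_\infty\,d\nu_\infty\leq0.
\]
In particular, $G_\infty$ is integrable. It is bounded on $(-1,0]$ if $u_0>0$, and it is even if $u_0=0$. In either case $|G_\infty(a\rho)|\leq K+|G_\infty(\rho)|$ for $0<a<1$. By dominated convergence,
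\[
\int G_\infty\,d\nu_\infty=\lim_{a\uparrow1}\sum_{k\geq4}h_k(u_0)^2a^{k-4}\int\rho^{k-4}\,d\nu_\infty\geq h_4(u_0)^2.
\]
Thus $h_2(u_0)=h_4(u_0)=0$. This is impossible, since $x^2-1$ and $x^4-6x^2+3$ have no common zero.

We conclude that $\av{\rho^4}\to0$. Then \eqref{Gsum} and $G\geq-K$ give $\av{\rho^4|G|}\to0$, and \eqref{G} finishes the proof.
\end{proof}

We next locate the variance of $N$ in a conditional Hermite expansion. Write
\[
X=rX'+sY,
\]
where $X'$ and $Y$ are independent copies of $X$. Given $X'$, the event $X_i\in A$ says that $Y_i$ belongs to the interval $A_i=(A-rX_i')/s$. Put
\[
q_i=q(X'_i)=\mu(A_i),\qquad \Lambda=\sum_iq_i,\qquad \mathbf 1_{A_i}=\sum_{k\geq0}c_{ik}h_k.
\]
Then $c_{i0}=\sum_kc_{ik}^2=q_i$. Define the part of high degree and its conditional variance by
\[
H=\sum_{k\geq10}\sum_ic_{ik}h_k(Y_i),\qquad V=\E[H^2\mid X'].
\]

Under the hypotheses of Lemma \ref{lem:pair}, \eqref{smooth2} gives, for fixed $L,\alpha,\epsilon$,
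\begin{equation}\label{off}
\E\sum_{i\neq j:\ C_{ij}\geq-1+\epsilon}C_{ij}^4\,q_i^\alpha q_j^\alpha\leq K_{L,\alpha,\epsilon}\,\lambda\av{\rho^4\Psi}=o(\lambda).
\end{equation}
Correlations close to $-1$ are handled by positive definiteness. For any $w_i\geq0$, the inequality $\sum_{i,j}C_{ij}^5w_iw_j\geq0$ implies
\begin{equation}\label{neg}
\sum_{i,j}|C_{ij}|^5w_iw_j\leq2\sum_iw_i^2+2\sum_{i\neq j:\ C_{ij}>0}C_{ij}^4w_iw_j.
\end{equation}
In particular, $T_\alpha=\sum_{i,j}|C_{ij}|^5q_i^\alpha q_j^\alpha$ satisfies
\begin{equation}\label{T}
\E T_\alpha\leq2n\,\E q(Z)^{2\alpha}+o(\lambda).
\end{equation}

\begin{lem}\label{lem:split}
Under the hypotheses of Lemma \ref{lem:pair}, we have $\Var N/\lambda\to1$. Moreover, for each fixed $L$,
\[
\Var\Lambda+\E(N-\lambda-H)^2+\E|V-\Lambda|\leq K\lambda L^{-1/2}+o(\lambda).
\]
\end{lem}

\begin{proof}
By \eqref{cov}, $V=\sum_{i,j}\Gamma_{ij}$, where
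\[
\Gamma_{ij}=\sum_{k\geq10}c_{ik}c_{jk}C_{ij}^k=P(X_i,X_j\in A\mid X')-\sum_{k=0}^9c_{ik}c_{jk}C_{ij}^k.
\]
H\"older's inequality gives $|c_{ik}|\leq\|h_k\|_4\,q_i^{3/4}$. The second expression therefore yields
\[
\Gamma_{ii}\geq q_i-Kq_i^{3/2},\qquad \Gamma_{ij}\geq-K(q_iq_j)^{3/4}.
\]
We use the latter bound when $C_{ij}<-1/2$. For the other pairs $i\neq j$, the first expression gives $|\Gamma_{ij}|\leq C_{ij}^4(q_iq_j)^{1/2}$. By \eqref{smooth1} and the Cauchy--Schwarz inequality, $\E q(Z)^{3/2}\leq KpL^{-1/2}$. Hence \eqref{off} and \eqref{T} give
\[
\E(\Lambda-V)^+\leq K\E T_{3/4}+o(\lambda)\leq K\lambda L^{-1/2}+o(\lambda).
\]
In particular, $\E V\geq\lambda-K\lambda L^{-1/2}-o(\lambda)$. By orthogonality,
\[
\E(N-\lambda-H)^2+\E V=\Var N\leq\lambda+o(\lambda).
\]
This proves the bound on $\E(N-\lambda-H)^2$. Since $L$ is arbitrary, it also proves $\Var N/\lambda\to1$. The other two bounds follow from
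\[
\Lambda-\lambda=\E[N-\lambda-H\mid X'],\qquad \E|V-\Lambda|=\E V-\lambda+2\E(\Lambda-V)^+.\qedhere
\]
\end{proof}

\section{Proof of Main Results}\label{proofs}

We use two published results. The first is the fourth moment theorem of Nualart--Peccati \cite{NP} and Peccati--Tudor \cite{PT}, in its contraction form. Fix $m$, and consider a sequence of sums
\[
S=\sum_{k=2}^m\sum_i\gamma_{ik}h_k(Y_i),
\]
where $Y\sim\cN(0,C)$ is standardized and $\E S^2$ is bounded. Suppose that, for all $1\leq a<k\leq m$,
\begin{equation}\label{contraction}
\sum_{i,j,i',j'}\gamma_{ik}\gamma_{jk}\gamma_{i'k}\gamma_{j'k}\,C_{ij}^aC_{i'j'}^aC_{ii'}^{k-a}C_{jj'}^{k-a}\longrightarrow0.
\end{equation}
Then $\E e^{\mathrm i\theta S}-\exp(-\theta^2\E S^2/2)\to0$ for every real $\theta$. This holds for every deterministic sequence. It therefore also holds conditionally, in probability, for coefficients independent of $Y$ that satisfy the hypotheses in probability.

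The second is Kallenberg's criterion; see \cite[Appendix]{LLR}. Point processes on an interval converge to a homogeneous Poisson process if, for every finite union of bounded intervals, the mean count and the probability of no point converge to the corresponding Poisson values.

\begin{lem}\label{lem:clt}
If $p\to0$, $\Var N/\lambda\to1$ and $\lambda\to\infty$, then $(N-\lambda)/\sqrt\lambda$ converges in law to $\cN(0,1)$.
\end{lem}

\begin{proof}
Fix $L$ and $m\geq10$. Define
\[
d_i=\sum_j|C_{ij}|^5q_j^{1/2},\qquad I=\{i:d_i\leq\lambda^{1/10}\},\qquad H^*=\sum_{k=10}^m\sum_{i\in I}c_{ik}h_k(Y_i).
\]
We first show that $H^*$ approximates $H$. With $t_i^2=\sum_{k>m}c_{ik}^2$, \eqref{cov} gives
\begin{equation}\label{trim}
\E[(H-H^*)^2\mid X']\leq\sum_{i,j\notin I}|C_{ij}|^5(q_iq_j)^{1/2}+\sum_{i,j}|C_{ij}|^5t_it_j.
\end{equation}
We have $\sum_{i\notin I}q_i\leq\lambda^{-1/10}T_{1/2}$ and $\E T_{1/2}=O(\lambda)$. Apply \eqref{neg} with $w_i=q_i^{1/2}\mathbf 1(i\notin I)$, and then \eqref{off}. It follows that the first sum in \eqref{trim} has expectation $o(\lambda)$.

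Since $A_i$ is an interval, for $0\leq\rho\leq1$ we have
\[
\sum_kc_{ik}^2(1-\rho^k)=P(U\in A_i,\ U'\notin A_i)\leq K\sqrt{1-\rho}.
\]
Taking $\rho=1-1/m$ gives
\[
t_i^2\leq\min\{q_i,Km^{-1/2}\}\leq Km^{-1/4}q_i^{1/2}.
\]
The second sum in \eqref{trim} is thus at most $Km^{-1/4}T_{1/4}$. By \eqref{T} and Lemma \ref{lem:smooth},
\begin{equation}\label{HH}
\E(H-H^*)^2\leq K_Lm^{-1/4}\lambda+o(\lambda).
\end{equation}

We now verify \eqref{contraction} for $H^*/\sqrt\lambda$, given $X'$. Fix $10\leq k\leq m$. Let
\[
M_a=\left(|c_{ik}|^{1/2}C_{ij}^a|c_{jk}|^{1/2}\right)_{i,j\in I},
\]
and let $\Sigma$ be the diagonal matrix of the signs of the $c_{ik}$. The sum in \eqref{contraction} equals
\[
\lambda^{-2}\operatorname{tr}\big((\Sigma M_a\Sigma M_{k-a})^2\big)\leq\lambda^{-2}\|M_a\|_{\mathrm{HS}}^2\,\|M_{k-a}\|_{\mathrm{op}}^2.
\]
It is nonnegative and symmetric in $a$ and $k-a$, so we may assume $k-a\geq5$. The symmetric matrix $M_{k-a}$ has the same nonzero eigenvalues as $(C_{ij}^{k-a}|c_{jk}|)_{i,j\in I}$. Since $|c_{jk}|\leq q_j^{1/2}$, the absolute row sums of the latter matrix are at most $\lambda^{1/10}$. Thus $\|M_{k-a}\|_{\mathrm{op}}\leq\lambda^{1/10}$. By H\"older's inequality and Lemma \ref{lem:smooth},
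\[
\|M_a\|_{\mathrm{HS}}^2\leq\sum_{i,j}C_{ij}^2(q_iq_j)^{1/2}\leq T_{1/2}^{2/5}\Big(\sum_iq_i^{1/2}\Big)^{6/5}=O_P(\lambda^{8/5}).
\]
The sum in \eqref{contraction} is therefore $O_P(\lambda^{-1/5})$. Also, $V^*=\E[(H^*)^2\mid X']=O_P(\lambda)$. The fourth moment theorem gives
\[
\E e^{\mathrm i\theta H^*/\sqrt\lambda}-\E e^{-\theta^2V^*/(2\lambda)}\longrightarrow0.
\]

Since $(\sqrt V-\sqrt{V^*})^2\leq\E[(H-H^*)^2\mid X']$, we can let $m\to\infty$ in \eqref{HH}. The same convergence then holds with $H,V$ in place of $H^*,V^*$. As $\lambda\to\infty$, Lemma \ref{lem:split} shows that $\Lambda/\lambda\to1$ in $L^2$, and that
\[
\limsup\left|\E e^{\mathrm i\theta(N-\lambda)/\sqrt\lambda}-e^{-\theta^2/2}\right|\leq K(|\theta|+\theta^2)L^{-1/4}.
\]
Let $L\to\infty$.
\end{proof}

For bounded means we need a statement about unions of intervals. Here $s\in(0,1)$ is arbitrary, $r=\sqrt{1-s^2}$ and $X=rX'+sY$. We put $q_i^B=P(X_i\in B\mid X')$ and $\Lambda_B=\sum_iq_i^B$.

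\begin{lem}\label{lem:void}
Consider a sequence of sets $B$, each a union of a bounded number of intervals, with $n\mu(B)$ bounded. Assume that for each $\epsilon>0$,
\begin{equation}\label{voidhyp}
\sum_{i\neq j:\ C_{ij}\geq-1+\epsilon}C_{ij}^4\,\E q_i^Bq_j^B\to0,\qquad
\sum_{i,j:\ C_{ij}\leq-1/2}P(X_i,X_j\in B)\to0.
\end{equation}
Then, for every fixed $\delta>0$,
\[
\left|P(X_i\notin B\text{ for all }i)-e^{-n\mu(B)}\right|
\leq\E|\Lambda_B-n\mu(B)|+2\sum_i\E(q_i^B)^2+2\sqrt\delta\sum_i\E(q_i^B)^{1/2}+o(1).
\]
\end{lem}

\begin{proof}
Let $J=\{i:q_i^B\geq\delta\}$. Its expected size is bounded. By the first part of \eqref{voidhyp} and a diagonal argument, there are numbers $\eta\to0$ such that, with probability tending to one, every $C_{ij}$ with distinct $i,j\in J$ is within $\eta$ of $0$ or $-1$. On this event the pairs near $-1$ form a matching, because $C_{ij},C_{ik}\leq-1+\eta$ implies $C_{jk}\geq1-4\eta$. Rounding the entries gives a correlation matrix $C^*$ on $J$ which is block diagonal, with blocks of size one or two.

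Condition on $X'$. The matrix square root is uniformly continuous on correlation matrices of bounded size. We can therefore couple $(Y_i)_{i\in J}$ with $Y^*\sim\cN(0,C^*)$ so that $\max_{i\in J}|Y_i-Y_i^*|\to0$ in probability. Each $Y_i$ is standard normal, and each set $B_i=(B-rX'_i)/s$ has a bounded number of endpoints. Hence, with probability tending to one,
\[
\mathbf 1(Y_i\in B_i)=\mathbf 1(Y_i^*\in B_i)\qquad\text{for all }i\in J.
\]

For a block $b$, let $\pi_b$ be the conditional probability that $Y_i^*\in B_i$ for some $i\in b$. By the coupling and the second part of \eqref{voidhyp}, the conditional probabilities of two hits in a block have a sum tending to zero in probability. Thus $\sum_b\pi_b-\sum_{i\in J}q_i^B\to0$ in probability. The blocks of $Y^*$ are independent, and
\[
\Big|\prod_b(1-\pi_b)-e^{-\sum_b\pi_b}\Big|\leq\sum_b\pi_b^2\leq2\sum_i(q_i^B)^2.
\]
Restoring the indices outside $J$ changes both the conditional probability of no hit and the exponential by at most
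\[
\sum_{i\notin J}q_i^B\leq\sqrt\delta\sum_i(q_i^B)^{1/2}.
\]
Finally, $|e^{-\Lambda_B}-e^{-n\mu(B)}|\leq|\Lambda_B-n\mu(B)|$. Taking expectations proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm1}}]
A subsequence along which $\Var N/\lambda$ converges to a number below one would contradict Lemma \ref{lem:split}. This proves the lower bound. Condition (ii) implies (i), because
\[
\big|\sqrt{\Var N}-\sqrt\lambda\big|\leq\big(\E(N-\Pi)^2\big)^{1/2}.
\]
Assume (i). By passing to subsequences, it suffices to prove (ii) when $\lambda$ has a limit in $[0,\infty]$. We use the standard fact that convergence in law together with convergence of second moments is equivalent to convergence in the Wasserstein distance $W_2$.

If $\lambda\to\infty$, Lemma \ref{lem:clt} shows that $(N-\lambda)/\sqrt\lambda$ converges to $\cN(0,1)$ in $W_2$. So does $(\Pi-\lambda)/\sqrt\lambda$, and (ii) follows.

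Suppose $\lambda\to\lambda_0\in(0,\infty)$. Let $B\subset A$ be a union of a bounded number of intervals, and take $s=L\ell$. Since $q_i^B\leq q_i$, the first part of \eqref{voidhyp} follows from \eqref{off}. The second sum in \eqref{voidhyp} is at most $16\lambda\av{\rho^4\Psi}$, which tends to zero by Lemma \ref{lem:pair}. By Lemmas \ref{lem:smooth} and \ref{lem:split},
\[
\E|\Lambda_B-n\mu(B)|\leq K\lambda/L+\sqrt{\Var\Lambda}\leq K_{\lambda_0}L^{-1/4}+o(1).
\]
Lemmas \ref{lem:smooth} and \ref{lem:void} now give
\[
\limsup\left|P(X_i\notin B\text{ for all }i)-e^{-n\mu(B)}\right|\leq K_{\lambda_0}L^{-1/4}+K_{L,\lambda_0}\sqrt\delta.
\]
Let $\delta\to0$, and then $L\to\infty$. The mean number of points in $B$ is exactly $n\mu(B)$, so Kallenberg's criterion gives the Poisson process limit. In particular, $N$ converges in law to a Poisson variable of mean $\lambda_0$. Its second moment converges by (i), and (ii) follows.

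Finally, suppose $\lambda\to0$. Then
\[
\E(N-\min\{N,1\})^2\leq\E N(N-1)=\Var N+\lambda^2-\lambda=o(\lambda).
\]
Hence $P(N\geq1)=\lambda+o(\lambda)$, and $N$ is at $W_2$-distance $o(\sqrt\lambda)$ from a Bernoulli variable of mean $\lambda$. The same holds for $\Pi$, which proves (ii).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm2}}]
By \eqref{var}, condition (i) says that $\av{\Psi-1}\to0$. With $R=\Psi-1-b_1^2\rho$,
\begin{equation}\label{last}
\av{\Psi-1}=b_1^2\,\frac pn\sum_{i,j}C_{ij}+\av R-pb_1^2.
\end{equation}
We again pass to subsequences. If $u\to\infty$, then $b_1\sim u$ and $pb_1^2\to0$. Moreover, \eqref{R} and \eqref{biv} give $R\asymp\kappa$. The first two terms on the right of \eqref{last} are nonnegative, so (i) is equivalent to \eqref{criterion}.

Suppose $u\to u_0\in(0,\infty)\setminus\{1\}$, and allow constants to depend on $u_0$. Lemma \ref{lem:biv} gives $\kappa\asymp\rho^2(1+\Psi)$. Also $|R|\leq K\rho^2(1+\Psi)$, as one sees by treating $|\rho|\leq1/2$ and $|\rho|>1/2$ separately. Thus \eqref{criterion} implies (i).

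Conversely, assume (i). Lemma \ref{lem:pair} and \eqref{G} give $\av{\rho^4|G|}\to0$, and hence
\[
\sum_{k=1}^3b_k^2\av{\rho^k}\longrightarrow0.
\]
Each term is at least $-Kp$ by \eqref{schur}, so each tends to zero. The limits $h_1(u_0)$ and $h_2(u_0)$ of $b_1$ and $b_2$ are nonzero. Therefore $\av\rho\to0$ and $\av{\rho^2}\to0$. Since $\kappa\leq K(\rho^2+\rho^4\Psi)$, Lemma \ref{lem:pair} gives \eqref{criterion}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor1}}]
Assume (a). Let $B$ be a union of a bounded number of intervals in a fixed compact set, with $n\mu(B)$ bounded. Constants may depend on these bounds and on $\rho_0$. By \eqref{mehler},
\[
P(U,U'\in B)=\mu(B)^2(1+O(|\rho|))\qquad(|\rho|\leq\rho_0).
\]
Take $s=L/n$. For $i\neq j$, $\E q_i^Bq_j^B$ equals this probability at $\rho=r^2C_{ij}$. Both sums in \eqref{voidhyp} are therefore $O(\Delta(n)/n^2)$. Since $q_i^B\leq|B|/s\leq K/L$, we have
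\[
\sum_i\E(q_i^B)^2\leq\frac KL,\qquad \Var\Lambda_B\leq\frac KL+\frac{K\Delta(n)}{n^2}.
\]
The bound $q_B(x)\leq2\exp(-\operatorname{dist}(rx,B)^2/(2s^2))$ gives $\sum_i\E(q_i^B)^{1/2}\leq K_L$. Lemma \ref{lem:void}, with $\delta\to0$ and then $L\to\infty$, yields
\begin{equation}\label{voidbulk}
P(X_i\notin B\text{ for all }i)-e^{-n\mu(B)}\longrightarrow0.
\end{equation}
Kallenberg's criterion proves (b), which implies (c).

For the spacings, fix $x>0$ and observe that
\[
\frac1n\sum_{i=0}^n(S_i-x)^+=\int_0^{1-x/n}\mathbf 1\big(\xi_{n,t}((0,x])=0\big)\,dt.
\]
Apply \eqref{voidbulk} to one window and to two windows. By dominated convergence, the first two moments of this integral converge to $e^{-x}$ and $e^{-2x}$. The left side thus converges to $e^{-x}$ in probability. It is convex in $x$, so its right derivative $-\frac1n\#\{i:S_i>x\}$ converges in probability to $-e^{-x}$. Monotonicity makes this convergence uniform.

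Finally, assume (c), and put $v=\Phi^{-1}(t)$. For $x>0$, the count $N=\xi_{n,t}((0,x])$ converges in law to a Poisson variable, and its mean is eventually $x$. It is therefore uniformly integrable, and $\limsup\E|N/x-1|\leq x^{-1/2}$. Write $X=(X'+Y)/\sqrt2$. Uniformly in $X'$,
\[
\E[N/x\mid X']=\frac1n\sum_i\psi(X'_i)+o(1),\qquad
\psi(y)=\frac{\sqrt2\,\phi(\sqrt2v-y)}{\phi(v)}=\sum_{k\geq0}2^{-k/2}h_k(v)h_k(y).
\]
By Jensen's inequality, and since $x$ is arbitrary, $\frac1n\sum_i\psi(X_i')\to1$ in $L^1$. As $\psi$ is bounded, the variance of this average tends to zero. By \eqref{cov},
\[
\sum_{k\geq1}2^{-k}h_k(v)^2\,\frac1{n^2}\sum_{i,j}C_{ij}^k\longrightarrow0.
\]
Every term is nonnegative, and at least one of $h_2(v)$ and $h_4(v)$ is nonzero. Hence $\sum_{i,j}C_{ij}^4=o(n^2)$. H\"older's inequality gives (a).
\end{proof}

\begin{rem}
Only bivariate laws enter the hypothesis of Theorem \ref{thm1}, but joint normality is essential. Let $\zeta,\zeta'$ be independent and uniform on $[0,1]$, and put $X_i=\Phi^{-1}((\zeta+i\zeta')\bmod1)$. These variables are standard normal and pairwise independent, so $\Var N=\lambda(1-p)$. By the three-gap theorem, the gaps between consecutive points $\Phi(X_i)$ take at most three values. The local process therefore has no Poisson limit.
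\end{rem}

\section{Discussion}

In a window of small probability, independent Gaussian variables have asymptotically the least possible count variance. Every correlation matrix that attains this minimum has the same local limit law. A calculation involving only pairs thus settles Poisson approximation in quadratic mean at every level and every small scale. For correlations bounded away from $\pm1$, the condition in \cite{Hou} for global convergence already determines the arrangement of neighboring points.

Three questions remain. Our proof uses compactness and gives no explicit rate in Theorem \ref{thm1}. When $\lambda\to\infty$, we do not know whether condition (i) also gives Poisson approximation in total variation. Finally, (i) is not necessary for convergence in law alone: making $\lfloor n^{2/3}\rfloor$ coordinates of an i.i.d.\ vector identical preserves the Poisson limit at fixed $\lambda$, while the variance diverges. Corollary \ref{cor1} characterizes convergence in law at fixed levels when the correlations stay away from $\pm1$. We do not have such a characterization in general.

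\begin{thebibliography}{99}

\bibitem{DT} H. Dehling and M. S. Taqqu. The empirical process of some long-range dependent sequences with an application to U-statistics. \emph{Ann. Statist.}, 17, 1989.

\bibitem{AS} D. Azriel and A. Schwartzman. The empirical distribution of a large number of correlated normal variables. \emph{J. Amer. Statist. Assoc.}, 110, 2015.

\bibitem{DR} S. Delattre and E. Roquain. On empirical distribution function of high-dimensional Gaussian vector components with an application to multiple testing. \emph{Bernoulli}, 22, 2016.

\bibitem{Hou} J. Hou. Empirical process of multivariate Gaussian under general dependence. arXiv:1910.09319, 2019.

\bibitem{Berman} S. M. Berman. Limit theorems for the maximum term in stationary sequences. \emph{Ann. Math. Statist.}, 35, 1964.

\bibitem{LLR} M. R. Leadbetter, G. Lindgren and H. Rootz\'en. \emph{Extremes and Related Properties of Random Sequences and Processes}. Springer, 1983.

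\bibitem{HJ} L. Holst and S. Janson. Poisson approximation using the Stein--Chen method and coupling: number of exceedances of Gaussian random variables. \emph{Ann. Probab.}, 18, 1990.

\bibitem{AGG} R. Arratia, L. Goldstein and L. Gordon. Two moments suffice for Poisson approximations: the Chen--Stein method. \emph{Ann. Probab.}, 17, 1989.

\bibitem{BM} H. Bauke and S. Mertens. Universality in the level statistics of disordered systems. \emph{Phys. Rev. E}, 70, 2004.

\bibitem{BCMN} C. Borgs, J. Chayes, S. Mertens and C. Nair. Proof of the local REM conjecture for number partitioning, I and II. \emph{Random Structures Algorithms}, 34, 2009.

\bibitem{BK} A. Bovier and I. Kurkova. Local energy statistics in disordered systems: a proof of the local REM conjecture. \emph{Comm. Math. Phys.}, 263, 2006.

\bibitem{BGK} G. Ben Arous, V. Gayrard and A. Kuptsov. A new REM conjecture. In \emph{In and Out of Equilibrium 2}. Birkh\"auser, 2008.

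\bibitem{BL} M. Biskup and O. Louidor. Extreme local extrema of two-dimensional discrete Gaussian free field. \emph{Comm. Math. Phys.}, 345, 2016.

\bibitem{Liggett} T. M. Liggett. Random invariant measures for Markov chains, and independent particle systems. \emph{Z. Wahrsch. Verw. Gebiete}, 45, 1978.

\bibitem{NP} D. Nualart and G. Peccati. Central limit theorems for sequences of multiple stochastic integrals. \emph{Ann. Probab.}, 33, 2005.

\bibitem{PT} G. Peccati and C. A. Tudor. Gaussian limits for vector-valued multiple stochastic integrals. In \emph{S\'eminaire de Probabilit\'es XXXVIII}. Springer, 2005.

\end{thebibliography}

\end{document}
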